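# To Optimally Exploit Learned Predictions for Contention Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Contention resolution asks an unknown number of nodes to isolate one transmitter on a shared channel. Gilbert, Newport, Vaidya and Weaver (PODC 2021) asked how much a machine-learned distribution over this number can help. Their upper and lower bounds are quadratically apart, and they left open both the gap and the expected latency. This paper settles both questions. Let $H$ be the entropy of the network size on a logarithmic scale, and let $D$ be the KL error of the prediction. With collision detection, we give a protocol whose expected latency is at most $H+D+5.4$. We prove that every protocol in their model needs $H-(1/e+o(1))\log H$ rounds, and that the constant $1/e$ is exact. Without collision detection, entropy does not control the expected latency, and a ranking loss takes its place. One formula gives the optimum for every distribution and every level of detection noise, up to universal constants. Finally, we remove the predictor: an online learner that never observes the network size is constant-competitive with the best protocol in hindsight.

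## 1 Introduction

Algorithms with predictions use a learned model to bypass worst-case lower bounds (e.g., [1], [2]). Contention resolution is a natural test of this approach, since its difficulty comes from a single unknown quantity. If the number $k\le n$ of active nodes is known within a factor of two, a constant expected number of rounds suffices. If it is unknown, the optimal latency is $\Theta(\log\log n)$ with collision detection and $\Theta(\log n)$ without it ([3], [4], [5]).

In the literature on algorithms with predictions, [6] gives the protocol a predicted distribution of $\lceil\log k\rceil$. Let $H$ be the entropy of the true distribution and $D$ its KL divergence from the prediction. With collision detection, [6] proves a lower bound of about $H/2$ rounds and an upper bound of $O((H+D)^2)$. Without it, the bounds are about $2^H$ and $O(2^{2(H+D)})$. However, both upper bounds hold only with constant probability. Closing the gaps and bounding the expected latency are posed there as open problems, and we know of no later improvement. Our first question is therefore:

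- *Q1. What is the optimal latency given a prediction, and which prediction loss determines it?*

In the literature on noisy search, Bayesian bisection locates a target from unreliable comparisons (e.g., [7], [8], [9], [10]). [11] gives entropy bounds when each comparison errs with a fixed probability. [2] treats exact comparisons under an inaccurate prior. [12] uses Bayesian estimates of the backlog to control a channel. However, these works do not determine the latency in our problem, where the answers become random near the target and the goal is to trigger a success. Moreover, a channel never reports $k$, so the predictor has no labels to train on. This raises a second question:

- *Q2. Can a protocol learn to match the best prediction from channel feedback alone?*

Two difficulties stand in the way of sharp answers. First, the channel can point a search in the wrong direction, and guarding against this by repetition loses a constant factor. Second, an episode may end at many different times. The ending time itself carries information, so the entropy is not a lower bound on the latency.

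Our contributions are as follows.

- *Latency equals log-loss under collision detection:* We give a protocol with expected latency at most $H+D+5.4$. The key inequality bounds the log-loss caused by the channel's randomness by a constant times the success probability, so it sums to a constant over the episode. With a noisy detector of capacity $\kappa$, the latency is at most $1+(H+D+4.4)/\kappa$, and the leading constant is optimal.

- *Exact second-order term:* Among the uniform protocols studied in [6], the optimal latency lies between $H-(1/e+o(1))\log H$ and $H+O(1)$. Both ends are attained.

- *Optimal latency for every distribution and noise level:* Let $R$ be the rank of the true scale in order of likelihood. The optimum over all protocols is $\Theta(\mathbb E[\ln(1+\kappa R)]/\kappa)$, with universal constants. Without collision detection this becomes $\Theta(\mathbb E[R])$. We also confirm the conjecture of [6] that an extra factor in the exponent of $2^H$ is needed, and we determine that factor.

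- *Label-free online learning:* On every sequence of network sizes, the total latency can be bounded by the log-loss of any sequence model plus a constant per episode, divided by $\kappa$. A second, efficient learner is constant-competitive with the best fixed protocol at every noise level.

Section 2 gives the model, and Section 3 gives the existing benchmarks and our lower bounds. Section 4 designs the main protocol, which Section 5 analyzes. Sections 6 and 7 treat weak collision detection and online learning. Section 8 concludes, and the appendices contain the proofs.

## 2 System Model and Problem Formulation

We use the model of [6] and add a noise parameter that joins its two cases. Throughout, $\log$ has base 2 and $h$ is the binary entropy function.

i) There are $n$ nodes with identifiers in $[n]$. A size $k\in\{2,\dots,n\}$ is drawn from a distribution $X$, and a uniformly random set $S$ of $k$ nodes becomes active. The *scale* of $k$ is $j(k)=\lceil\log k\rceil\in[N]$, where $N=\lceil\log n\rceil$. We write $J$ for the random scale and $p$ for its distribution. The protocol receives a predicted distribution $q$ on $[N]$. We set $H=H(p)$ and $D=D_{\rm KL}(p\|q)$.

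ii) In each round, every active node either transmits or stays silent. If exactly one transmits, the round is a *success* and the episode ends. The *latency* $T$ is the index of this round.

iii) Otherwise, let $b=0$ for silence and $b=1$ for a collision. All nodes receive the same bit $y$, which is $b$ flipped independently with a known probability $\eta\in[0,1/2]$. We write $W(y|b)$ for this channel and $\kappa=1-h(\eta)$ for its capacity. Thus $\eta=0$ is collision detection and $\eta=1/2$ is no collision detection.

A general protocol has a seed $\omega$, independent of $S$, that contains all public and private coins. In round $t$ it specifies the set $A_t(\omega,y_1,\dots,y_{t-1})\subseteq[n]$ of nodes that transmit if active. A protocol is *uniform* if the active nodes transmit independently with a common probability $x$, determined by past feedback and public coins. Silence, success and collision then have probabilities
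$$a_k(x)=(1-x)^k,\qquad s_k(x)=kx(1-x)^{k-1},\qquad c_k(x)=1-a_k(x)-s_k(x).$$

The objective is to minimize $\mathbb E[T]$. Let $\mathrm{OPT}(X)$ and $\mathrm{OPT}_u(X)$ be its infimum over all protocols and over uniform protocols, respectively. All our protocols are uniform, so their guarantees also hold for adversarially chosen identifiers.

A *ranking* is a bijection $\sigma:[N]\to[N]$. Define
$$\varphi(r)=\frac{\ln(1+\kappa r)}{\kappa},\qquad \Phi(p)=\min_\sigma\sum_j p_j\,\varphi(\sigma(j)),$$
with $\varphi(r)=r$ when $\kappa=0$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\ln 2\le\varphi(1)\le1$. The minimum is attained by sorting $p$ in decreasing order.

Finally, let $\nu$ be the distribution on $\mathbb Z$ with $\nu(d)\propto(1+|d|)^{-2}$. Its normalizing constant is $\pi^2/3-1<3$.

## 3 Benchmarks: Existing Bounds & Fundamental Limits

Table 1 compares our results with those of [6]. The lower bounds of [6] concern uniform protocols, and its upper bounds hold with constant probability. Our entries all bound the expected latency.

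**Table 1.** Latency with predictions.

| Setting | Bound in [6] | This paper |
|---|---|---|
| Detection, upper | $O((H+D)^2)$ | $H+D+5.4$ |
| Detection, lower (uniform) | $H/2-O(\log\log\log\log n)$ | $H-(1/e+o(1))\log H$ |
| No detection, upper ($q=p$) | $O(2^{2H})$ | $O(\Phi(p))$ |
| No detection, lower | $\Omega(2^H/\log\log n)$ | $\Omega(\Phi(p))$ and $2^H/(8e)$ |

Our lower bounds start from the fact that one round can serve only a few scales. This principle underlies the worst-case bounds in [5], and we need it in a summed form.

**Lemma 3.1.** *Let $S_k$ be a uniformly random $k$-subset of $[n]$. Every $A\subseteq[n]$ satisfies*
$$\sum_{j=1}^N\ \max_{k:\,j(k)=j}\Pr(|A\cap S_k|=1)\le 8 .$$

*Proof.* See Appendix A.

**Theorem 3.2.** *Consider any $\eta\in[0,1/2]$ and any protocol with $\mu=\mathbb E[T]<\infty$. Let $\mu_j=\mathbb E[T\mid J=j]$. Then:*

*a) $\kappa(\mu-1)+\log(8e\mu)\ge H$.*

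*b) $\mu\ge\Phi(p)/25$.*

*c) Some distribution $q$ satisfies $\log(1/q_j)\le\kappa\mu_j+2\log\mu_j+4$ whenever $p_j>0$.*

*Proof.* See Appendix B.

Theorem 3.2 allows identifiers, private state and shared randomness, and it has no loss depending on $n$. Part a) gives $\mu\ge H-\log(H+1)-4$ for $\eta=0$, and $\mu\ge2^H/(8e)$ for $\eta=1/2$. Part c) says that every fast protocol yields a predictor with small log-loss. The next two sections prove the converse.

## 4 Balanced Bayesian Access for Contention Resolution

Our protocol keeps a weight $w_j$ for each scale and follows the Bayesian bisection of [7], [8]. It never repeats a test to confirm its outcome.

### 4.1 Step I: Weight Initialization

We set $w_j=q_j$. More generally, any nonnegative weights with total in $(0,1]$ are allowed.

### 4.2 Step II: Balanced Transmission

We choose the unique $x\in(0,1)$ such that
$$\sum_j w_j(1-x)^{2^j}=\frac12\sum_j w_j. \tag{1}$$
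It exists because the left side decreases continuously and strictly from $\sum_jw_j$ to $0$. Each active node transmits with probability $x$.

### 4.3 Step III: Weight Update

We score scale $j$ as if there were $2^j$ nodes and every non-silent round were a collision:
$$\beta_j(0|x)=(1-x)^{2^j},\qquad \beta_j(1|x)=1-\beta_j(0|x),\qquad \ell_j(y|x)=\sum_{b}\beta_j(b|x)W(y|b).$$
If the round fails with feedback $y$, we set
$$w_j\leftarrow 2\,\ell_j(y|x)\,w_j\quad\text{for all }j. \tag{2}$$
By (1) and $W(y|0)+W(y|1)=1$, this update preserves the total weight for either value of $y$. We call Steps II and III together a *balanced round*.

> **Algorithm 1: Balanced Bayesian access**
>
> **Input:** prediction $q$, noise level $\eta<1/2$.
> 1. Set $w\leftarrow q$.
> 2. Transmit with the probability $x$ that solves (1). Stop on success.
> 3. Update $w$ by (2) and return to line 2.

The score $\ell_j$ is not the true likelihood. It rounds $k$ to a power of two and ignores the fact that the round failed. We show next that these errors and the channel's own randomness together cost only a constant.

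## 5 Performance Analysis of Balanced Bayesian Access

### 5.1 Latency Analysis of Algorithm 1

Let $\gamma=3/\ln2<4.33$. The following lemma is the basis of our upper bounds.

**Lemma 5.1.** *Fix $k\ge2$, $j=j(k)$ and $x\in(0,1)$. Let $Z=\log(2\ell_j(y|x))$ if the round fails with feedback $y$, and $Z=0$ if it succeeds. Then $Z\le1$ and*
$$\mathbb E[Z]\ge\kappa\,(1-s_k(x))-\gamma\, s_k(x).$$

*Proof.* See Appendix C.

The log-weight of the true scale thus gains $\kappa$ per failed round, as in ordinary noisy search (e.g., [11]). The correction is proportional to the success probability. An episode has only one success, so the corrections sum to at most $\gamma$ in expectation.

**Theorem 5.2.** *For every $\eta<1/2$ and every $k$, Algorithm 1 satisfies*
$$\mathbb E[T\mid k]\le1+\frac{\log(1/q_{j(k)})+\gamma}{\kappa}.$$
*Hence $\mathbb E[T]\le1+(H+D+\gamma)/\kappa$. With collision detection, $\mathbb E[T]\le H+D+5.4$.*

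*Proof.* See Appendix D.

Together with Theorem 3.2, this gives $\mathrm{OPT}(X)=H/\kappa+O(\log H)$ as $H\to\infty$, for each fixed $\eta<1/2$. Since $H+D$ is the expected log-loss of $q$, log-loss is the appropriate training objective.

Robustness to a poor prediction costs only another additive constant. Let $\mathrm{EMD}(p,q)$ be the earth mover's distance on $[N]$, the error measure used for binary search in [2].

**Corollary 5.3.** *With initial weights $\frac13\big(q_j+\sum_iq_i\nu(j-i)+\frac1N\big)$, Algorithm 1 satisfies*
$$\kappa(\mathbb E[T]-1)\le\min\big\{H+D,\ \ H+2\log(1+\mathrm{EMD}(p,q)),\ \ \log N\big\}+8 .$$

*Proof.* See Appendix D.

For $\eta=0$, the last term recovers the worst-case latency $\log\log n+O(1)$ of [3], whatever the prediction.

### 5.2 Exact Second-Order Term

For $\eta=0$ and $q=p$, our bounds are still about $\log H$ apart. In search with exact three-way comparisons, the stopping time can save this whole amount, much as it does for one-to-one codes [13]. On a collision channel, a uniform protocol can save a $1/e$ fraction of it and no more.

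**Theorem 5.4.** *Let $\eta=0$.*

*a) For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $n$ and all $X$ with $H\ge1$,*
$$H-(1/e+\epsilon)\log H-C_\epsilon\ \le\ \mathrm{OPT}_u(X)\ \le\ H+5.4 .$$

*b) There are instances with arbitrarily large $H$ and $\mathrm{OPT}_u(X)\le H-\frac1e\log H+O(\log\log H)$.*

*c) If $p$ is uniform on $2^m$ scales, then $\mathrm{OPT}(X)\ge H-4$.*

*Proof.* See Appendix E.

Intuitively, a rare scale can be tried for free when it lies at the posterior median, because the same round also halves the remaining mass. That trial succeeds with probability at most about $1/e$. Afterwards the scale lies at the edge of the posterior, and another trial there gives almost no information.

## 6 Practical Extension to Weak or Absent Collision Detection

The bound of Theorem 5.2 diverges as $\kappa\to0$. When feedback is weak, it is faster to try the likeliest scales directly. We now combine the two approaches.

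### 6.1 Extended Protocol with a Predicted Ranking

The protocol needs only a ranking $\sigma$ of the scales. A *trial* of scale $j$ is one round with $x=2^{-j}$. If $j=j(k)$, it succeeds with probability
$$s_k(2^{-j})\ge\tfrac12(1-2^{-j})^{2^j-1}\ge\tfrac1{2e}>\tfrac16. \tag{3}$$
Algorithm 2 uses balanced rounds to find heavy scales, tries them, and deletes them. Setting heavy candidates aside is a known device in noisy search (e.g., [14]).

> **Algorithm 2: Access from a predicted ranking**
>
> **Input:** ranking $\sigma$, noise level $\eta\le1/2$. Stop at the first success.
>
> For $B=1,2,4,\dots$, run the following epoch on $\mathcal J_B=\{j:\varphi(\sigma(j))\le B\}$.
> 1. If $\kappa B\le1$, make 12 trials of each scale in $\mathcal J_B$.
> 2. Otherwise, give each scale in $\mathcal J_B$ weight $1/|\mathcal J_B|$ and play $64B$ balanced rounds. Whenever a scale has weight at least $1/B$, pause, make 12 trials of it, and delete it without renormalizing. End the epoch early if no scale remains.

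### 6.2 Optimality Analysis at Every Noise Level

**Theorem 6.1.** *For every $\eta\in[0,1/2]$ and every $k$, Algorithm 2 satisfies $\mathbb E[T\mid k]\le456\,\varphi(\sigma(j(k)))$. Consequently, every $X$ satisfies*
$$\Phi(p)/25\ \le\ \mathrm{OPT}(X)\ \le\ \mathrm{OPT}_u(X)\ \le\ 456\,\Phi(p).$$

*Proof.* See Appendix F.

The cost of a scale is linear in its rank up to rank $1/\kappa$ and logarithmic afterwards. Identifiers and private state improve the latency by at most a constant factor. We have not optimized the constants.

For $\kappa=0$, Algorithm 2 is a fixed schedule and $\Phi(p)$ is the expected number of guesses studied in [15].

**Corollary 6.2.** *Suppose there is no collision detection.*

*a) There are instances with $H\le2$ and $\mathrm{OPT}(X)=\Omega(N/\log N)$. Hence no function of $H$ and $D$ bounds the expected latency.*

*b) Fix $\rho\in(0,1)$ and $\alpha>0$. If $\alpha>1/(1-\rho)$, then Algorithm 2, with scales ranked by decreasing $q_j$, succeeds within $O(2^{\alpha(H+D)})$ rounds with probability at least $\rho$. If $\alpha<1/(1-\rho)$, no protocol has this guarantee, even when $q=p$.*

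*Proof.* See Appendix G.

[6] conjectures that its protocol needs an exponent larger than 1. Part b) proves this for every protocol and every fixed success probability. For success probability $1/2$, the critical exponent is 2.

## 7 Practical Extension to Label-Free Online Learning

We now consider $M$ episodes with an arbitrary fixed sequence of sizes $k_1,\dots,k_M$ and scales $j_m=j(k_m)$. The learner is common to all nodes, such as an access point that announces $x$. It sees only the feedback bits and the successes. Let $T_m$ be the latency of episode $m$.

### 7.1 Learning with a Sequence Model

Let $Q$ be any distribution on $[N]^M$. We keep one weight per sequence, initialized to $Q$. In episode $m$, we solve (1) using the marginal weights of coordinate $m$. After a failed round, we multiply the weight of each sequence $(i_1,\dots,i_M)$ by $2\ell_{i_m}(y|x)$.

**Theorem 7.1.** *For $\eta<1/2$, this learner satisfies*
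$$\kappa\sum_{m=1}^M(\mathbb E[T_m]-1)\le\log\frac1{Q(j_1,\dots,j_M)}+\gamma M .$$

*Proof.* See Appendix D.

The first term on the right is the cumulative log-loss that $Q$ would incur if every past label were revealed to it. Hiding the labels therefore does not weaken the guarantee of Theorem 5.2.

For example, let $Q$ be the uniform mixture of i.i.d. distributions. Its log-loss is at most $MH(\hat p)+N\log(M+1)$, where $\hat p$ is the empirical distribution of the scales (e.g., [16, Chapter 9]). For $\eta=0$, Theorem 3.2 then shows that the average latency exceeds that of the best fixed protocol by at most
$$\log(H(\hat p)+1)+O(1)+\frac{N\log(M+1)}{M}.$$
For a hidden Markov model, the marginal weights follow from the forward recursion. We make no efficiency claim for a general $Q$.

### 7.2 Efficient Learning at Every Noise Level

Our second learner stores one list of scales and updates it by the move-to-front rule [17]. For a ranking $\sigma$, let $\sigma^+$ rank the scales $j$ in increasing order of $\min_i\sigma(i)(1+|i-j|)^2$. The *nominal scale* of a round with probability $x$ is $\min\{N,\lceil\log(1/x)\rceil\}$. Starting from any ranking $\pi_1$, episode $m$ proceeds as follows.

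i) Run Algorithm 2 with the ranking $\pi_m^+$.

ii) After each of its failed rounds, with nominal scale $u$, draw $d\sim\nu$ using public coins. If $u+d\in[N]$, insert one trial of scale $u+d$. Do not pass its feedback to Algorithm 2.

iii) Let $I_m$ be the nominal scale of the successful round. Move $I_m$ to the front of $\pi_m$ to obtain $\pi_{m+1}$.

**Theorem 7.2.** *There is a universal constant $C$ such that, for every $\eta\in[0,1/2]$ and every sequence of sizes,*
$$\sum_{m=1}^M\mathbb E[T_m]\le C\,\inf_{\Pi}\sum_{m=1}^M\mathbb E_\Pi[T\mid k_m]+C\,N\varphi(N),$$
*where $\Pi$ ranges over all single-episode protocols.*

*Proof.* See Appendix H.

The inserted trials ensure that $I_m$ is close to the true scale, however long the episode lasts. Each success then serves as a noisy label. The additive term is $O(\log^2n)$ and does not grow with $M$.

## 8 Conclusion

We have determined how much a distributional prediction helps contention resolution, answering the open questions of [6]. With collision detection, the latency is at most the log-loss plus a constant, and we identified how far below the entropy a uniform protocol can go. At an arbitrary noise level, a concave ranking loss gives the optimum up to universal constants. Both kinds of guarantee extend to learning from channel feedback alone. The constant $1/e$ is proved only for uniform protocols. For general protocols, our results place the corresponding constant between $1/e$ and $1$.

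## A Proof of Lemma 3.1

Let $a=|A|$ and $\lambda_j=2^ja/n$. The case $a=0$ is trivial. If $a=1$, the probability is $k/n\le\lambda_{j(k)}$, and $\sum_j\lambda_j<2^{N+1}/n<4$.

If $a\ge2$, the probability is either zero or equal to
$$\frac{ka}{n}\prod_{i=1}^{k-1}\Big(1-\frac{a-1}{n-i}\Big)\le\frac{ka}{n}\,e^{-(a-1)(k-1)/n}.$$
For $j(k)=j$ we have $k\le2^j$ and $k-1\ge2^{j-1}$. Also $a-1\ge a/2$. The probability is therefore at most
$$\lambda_je^{-\lambda_j/4}\le2\int_{\lambda_j/2}^{\lambda_j}e^{-u/4}\,du .$$
These intervals have disjoint interiors, so the sum over $j$ is at most 8. ∎

## B Proof of Theorem 3.2

We first derive a Kraft-type inequality and then apply it three times. Sums over $j$ are restricted to $p_j>0$.

Let $\tilde P$ be the law of the same protocol when the feedback bits are replaced by independent fair coins. Under $\tilde P$, each $A_t$ is independent of $S$. Lemma 3.1 thus gives $\sum_j\tilde P(T=t\mid J=j)\le8$ for every $t$.

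Let $\Lambda=\prod_{t<T}2W(y_t|b_t)$. Under the true law, the logarithm of each factor has conditional mean $\kappa$. Hence $\mathbb E[\log\Lambda\mid J=j]=\kappa(\mu_j-1)$.

Given $(S,\omega)$, a feedback string that leads to a first success in round $t$ has true probability $2^{-(t-1)}\Lambda$ and $\tilde P$-probability $2^{-(t-1)}$. So every function $g\ge0$ satisfies
$$\mathbb E[g(T)/\Lambda\mid J=j]\le\sum_tg(t)\,\tilde P(T=t\mid J=j).$$
Applying Jensen's inequality on the left and summing over $j$ gives
$$\sum_j2^{e_j}\le8\sum_{t\ge1}g(t),\qquad\text{where } e_j=\mathbb E[\log g(T)\mid J=j]-\kappa(\mu_j-1). \tag{4}$$

a) Take $g(t)=\mu^{-1}(1-1/\mu)^{t-1}$. It sums to 1 and has $\mathbb E[\log g(T)]\ge-\log(e\mu)$. By Jensen's inequality and (4),
$$H+\sum_jp_je_j=\sum_jp_j\log\frac{2^{e_j}}{p_j}\le\log8 .$$
Rearranging gives the claim.

b) Let $m$ be the $r$-th smallest of the $\mu_j$, and take $g(t)=2^{-t/m}$. The right side of (4) is at most $8m/\ln2\le12m$. At least $r$ terms on the left are at least $2^{-1-\kappa m}$. Hence $r\le24m2^{\kappa m}$, and
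$$1+\kappa r\le(1+24\kappa m)e^{\kappa m}\le e^{25\kappa m}.$$
This gives $\varphi(r)\le25m$ for $\kappa>0$. For $\kappa=0$, the same bound follows from $r\le24m$. Ranking the scales by $\mu_j$ now gives $\Phi(p)\le25\mu$.

c) Take $g(t)=t^{-2}$. Then $e_j\ge-2\log\mu_j-\kappa\mu_j$ by Jensen's inequality, and $\sum_j2^{e_j}\le8\pi^2/6<16$. Set $q_j\propto2^{e_j}$. ∎

## C Proof of Lemma 5.1

Write $a,s,c$ for $a_k(x),s_k(x),c_k(x)$. Since $\ell_j\le1$, we have $Z\le1$. On a failed round with true bit $b$, we have $\ell_j(y|x)\ge\beta_j(b|x)W(y|b)$. Moreover, $\log(2W(y|b))$ has mean $\kappa$ given $b$. Therefore
$$\mathbb E[Z]\ge\kappa(1-s)-\frac1{\ln2}\Big(a\ln\frac1{\beta_j(0|x)}+c\ln\frac1{\beta_j(1|x)}\Big).$$

For the silence term, $2^j\le2k$ gives
$$a\ln\frac1{\beta_j(0|x)}=a\,2^j\ln\frac1{1-x}\le a\,\frac{2kx}{1-x}=2s .$$

For the collision term, note that $c/(1-a)$ is the probability of at least two transmitters given at least one. Condition on the identity of the first transmitter in a fixed order. A union bound over the later nodes gives $c/(1-a)\le(k-1)x$. Also $\beta_j(1|x)\ge1-a$, because $2^j\ge k$. Hence
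$$c\ln\frac1{\beta_j(1|x)}\le c\ln\frac1{1-a}\le\frac{ca}{1-a}\le(k-1)xa\le s .$$
The two terms total at most $3s$. ∎

## D Proofs of Theorem 5.2, Corollary 5.3 and Theorem 7.1

Consider any set of balanced rounds within a finite horizon, where the inclusion of each round is determined by the past. Summing Lemma 5.1 over these rounds gives
$$\mathbb E\Big[\sum Z\Big]\ge\kappa\,\mathbb E[\#\text{failed rounds}]-\gamma\,\mathbb E[\#\text{successful rounds}]. \tag{5}$$

**Theorem 5.2.** Let $j=j(k)$, and assume $q_j>0$, since otherwise there is nothing to prove. After the first $t$ rounds, $w_j=q_j2^{\sum Z}$. The total weight is at most 1, so $\sum Z\le\log(1/q_j)$. At most one round succeeds, so (5) gives
$$\kappa\,\mathbb E[\min\{T-1,t\}\mid k]\le\log(1/q_j)+\gamma .$$
Let $t\to\infty$. Averaging over $k$ and using $\sum_jp_j\log(1/q_j)=H+D$ finishes the proof. ∎

**Corollary 5.3.** The initial weights total at most 1, so Theorem 5.2 applies. Each weight is at least a third of each of its three components. The first and third components have expected log-loss $H+D$ and $\log N$.

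For the second, let $(J,I)$ be a coupling of $p$ and $q$ with $\mathbb E|J-I|=\mathrm{EMD}(p,q)$. Then $\sum_iq_i\nu(j-i)\ge p_j\,\mathbb E[\nu(J-I)\mid J=j]$. By Jensen's inequality, this component has expected log-loss at most
$$H+\mathbb E\log\frac1{\nu(J-I)}\le H+\log3+2\log(1+\mathrm{EMD}(p,q)).$$
Finally, $\gamma+2\log3<8$. ∎

**Theorem 7.1.** Each update acts on the marginal weights as in (2), so the total weight stays 1. Each failed round multiplies the weight of the true sequence by $2^Z$, where $Z$ is defined for the current $k_m$. Hence $\sum Z\le\log(1/Q(j_1,\dots,j_M))$ at all times. Apply (5) to the first $t$ rounds of the whole run, which contain at most $M$ successes, and let $t\to\infty$. ∎

## E Proof of Theorem 5.4

### E.1 Proof of part a)

The upper bound is Theorem 5.2 with $q=p$. For the lower bound, fix $L\ge4$ and set
$$\delta=\frac{4^{-L^2}}{16L^2},\qquad f_L=\frac8L+e^{2\delta}\Big(\frac1e+\frac4{\sqrt L}\Big).$$
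We show that every uniform protocol with $\mu=\mathbb E[T]<\infty$ satisfies
$$H\le\mu+f_L\log\mu+\log(8e^2/\delta). \tag{6}$$
This suffices, since $f_L\to1/e$ as $L\to\infty$, and either $\mu>H$ or $\log\mu\le\log H$. The right side of (6) is concave in $\mu$, so we may condition on the public coins.

The protocol is then a binary tree of feedback histories, and vertex $v$ uses probability $x_v$. Let $P(v)$ be the probability of reaching $v$, and discard the vertices with $P(v)=0$. Let $a_v,s_v,c_v$ be the probabilities of silence, success and collision given that $v$ is reached. Let $V$ be the vertex at which the success occurs. Then $\sum_vP(v)=\mu$ and $\sum_vP(v)s_v=1$.

Call $v$ *free* if $s_v\le\delta$ and $a_v,c_v\ge1/4$. Let $f=\Pr(V\text{ is free})$.

**Step 1: only free vertices give a logarithmic saving.** By the chain rule,
$$H(V)=\sum_vP(v)\,H(a_v,s_v,c_v).$$
Every vertex has $H(a_v,s_v,c_v)\le1+h(s_v)\le1+s_v\log(e/s_v)$. We bound the total excess over one bit per vertex in three groups.

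- Vertices with $s_v>\delta$ contribute at most $\log(e/\delta)$.
- Vertices with $s_v\le\delta$ that are not free have entropy at most $h(\delta)+h(1/3)<1$. They contribute no excess.
- Free vertices contribute at most $f\log(e\mu/f)\le f\log\mu+\log e$, by the log-sum inequality.

Thus $H(V)\le\mu+f\log\mu+\log(e^2/\delta)$.

Next, $\Pr(V=v\mid J=j)\le\max_{j(k)=j}s_k(x_v)$. Averaging Lemma 3.1 over the random transmitting set shows that these maxima sum over $j$ to at most 8. Writing $p_V$ for the distribution of $V$, Jensen's inequality gives
$$H-H(V)=\mathbb E\log\frac{p_V(V)}{p_J}\le\log\sum_vp_V(v)\sum_j\Pr(V=v\mid J=j)\le\log8 .$$
To obtain (6), it remains to prove $f\le f_L$.

**Step 2: misleading rounds are rare.** The *load* of a round is $\lambda=kx$. Call a round *misleading* if it is a collision with $\lambda\le1/L$, or a silence with $\lambda\ge L$.

For $\lambda\le1/L$, we have $c_k\le\lambda^2/2$ and $s_k\ge\lambda(1-\lambda)\ge\lambda/2$, so $c_k\le s_k/L$. For $\lambda\ge L$, we have $a_k=s_k(1-x)/\lambda\le s_k/L$. Summing over the rounds, the probability that any round is misleading is at most $1/L$.

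**Step 3: a free vertex has posterior mass far away on both sides.** Let $v$ be free. Since $s_k(x)\ge2x\,a_k(x)$, we have $\delta\ge2x_va_v$, and so $x_v\le2\delta$. In particular, $1-x_v\ge4^{-x_v}$.

Every $k$ with $L^{-2}<kx_v<L^2$ therefore has $s_k(x_v)\ge L^{-2}4^{-L^2}=16\delta$. These sizes have posterior mass at most $1/16$ at $v$. Sizes with $kx_v\ge L^2$ give silence with probability at most $e^{-L^2}\le1/16$. Sizes with $kx_v\le L^{-2}$ give a collision with probability at most $L^{-4}/2\le1/16$. Since $a_v,c_v\ge1/4$, we obtain
$$\Pr(kx_v\le L^{-2}\mid v\text{ reached})\ge\tfrac18,\qquad\Pr(kx_v\ge L^2\mid v\text{ reached})\ge\tfrac18. \tag{7}$$

**Step 4: free vertices rarely repeat an earlier test.** Call a free vertex $v$ *repeated* if it has a proper ancestor $u$ with $1/L\le x_u/x_v\le L$.

If the path to $v$ records a collision at $u$, that round was misleading for every $k$ with $kx_v\le L^{-2}$. If it records a silence, the round was misleading for every $k$ with $kx_v\ge L^2$. By (7), given that $v$ is reached, a misleading round has occurred with probability at least $1/8$.

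Sum this over the repeated vertices that have no repeated proper ancestor. Reaching them are disjoint events, so Step 2 gives
$$\Pr(\text{some repeated vertex is reached})\le8/L .$$

**Step 5: the other free vertices give about one trial in total.** Fix $k$ and a path in the tree. The loads of the non-repeated free vertices on this path differ pairwise by factors greater than $L$. Each of these vertices has $s_k(x_v)\le e^{2\delta}\lambda e^{-\lambda}$, because $x_v\le2\delta$.

At most one of the loads lies in $[L^{-1/2},L^{1/2}]$, and it has $\lambda e^{-\lambda}\le1/e$. For the others, $\lambda e^{-\lambda}\le\min\{\lambda,1/\lambda\}$, and two geometric series bound the sum by $4/\sqrt L$.

The probability of succeeding at such a vertex equals the expected sum of $s_k(x_v)$ over those visited. It is therefore at most $e^{2\delta}(1/e+4/\sqrt L)$. Adding the bound of Step 4 gives $f\le f_L$. ∎

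### E.2 Proof of part b)

Fix a large integer $K$, and set $r=\lceil6\ln K\rceil$ and $L=\lceil\log(Kr)\rceil$. Draw a depth $d$ uniformly from $[K]$. Then draw $z$ uniformly from the $2^{d-1}$ odd multiples of $2^{-d}$ in $(0,1)$. Set $k=2^{Gz}$ and $n=2^G$, where $G$ is a large multiple of $2^{K+L}$. Distinct values of $z$ have distinct scales, so
$$H=\log K+\mathbb E[d]-1=\log K+(K-1)/2 .$$

To *probe* a point $z'\in(0,1)$, transmit with probability $2^{-Gz'}$. The protocol bisects $(0,1)$ for $K+L$ steps. At each step it probes the midpoint, and it keeps the right half after a collision and the left half after a silence.

Whenever the last $L$ steps have the same outcome, one endpoint has stayed fixed throughout them. Unless that endpoint is 0 or 1, the protocol *checks* it by probing it $r$ times, ignoring failures. After all the steps, it runs Algorithm 1 with $q=p$. By Theorem 5.2, this last stage takes $O(K)$ expected rounds for every $z$ and $G$.

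Let $G\to\infty$ with $K$ fixed. In the limit, a probe below $z$ collides, a probe above $z$ is silent, and a probe at $z$ succeeds with probability $1/e$. The first stage has at most $(K+L)(r+1)$ rounds. It therefore suffices to bound the latency in this limit, at an additive cost of $o(1)$.

Given $d$, the outcomes of steps $1,\dots,d-1$ are independent fair bits. Each step up to and including step $d$ thus triggers a check with probability at most $2^{2-L}$. These checks cost at most $Kr2^{2-L}\le4$ rounds in expectation.

Step $d$ probes $z$ and succeeds with probability $1/e$. Otherwise $z$ becomes an endpoint, and steps $d+1,\dots,d+L$ all have the outcome opposite to that of step $d$. Among these steps only the last triggers a check, and it is a check of $z$. This check takes at most $e$ rounds in expectation. It fails with probability at most $e^{-r/e}\le K^{-2}$, in which case $O(Kr)$ expected rounds remain. Altogether,
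$$\mathbb E[T]\le\mathbb E[d]+(1-1/e)L+O(1)=H-\tfrac1e\log K+O(\log\log K).$$
Since $\log K=\log H+O(1)$, the claim follows. ∎

### E.3 Proof of part c)

For a fixed seed, the first $t$ rounds use fewer than $2^t$ different transmitting sets over all feedback histories. Lemma 3.1 and a union bound give $\Pr(T\le t)\le8\cdot2^{t-m}$. Hence
$$m-\mathbb E[T]\le\sum_{t<m}\Pr(T\le t)\le\sum_{i\ge1}\min\{1,8\cdot2^{-i}\}=4 .\qquad∎$$

## F Proof of Theorem 6.1

By the definition of $\varphi$, we have $1\le|\mathcal J_B|\le Be^{\kappa B}$. If $\kappa B\le1$, the epoch has at most $12eB$ rounds. If $\kappa B>1$, balanced rounds preserve the total weight and each deletion removes at least $1/B$, so there are at most $B$ deletions. In both cases the epoch has at most $76B$ rounds.

Fix $k$ and $j=j(k)$. We claim that an epoch with $j\in\mathcal J_B$ fails with probability at most $1/4$, given that it starts. By (3), the 12 trials of $j$ all fail with probability at most $(5/6)^{12}<1/8$. It remains to bound the probability that the epoch fails without trying $j$. This requires $\kappa B>1$ and an initial weight below $1/B$.

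Let $F$ count the failed balanced rounds played while $j$ is present. Before each of them $w_j<1/B$, so afterwards $w_j<2/B$. Applying (5) to the balanced rounds played while $j$ is present gives
$$\kappa\,\mathbb E[F]\le\log\frac{2|\mathcal J_B|}{B}+\gamma\le1+\kappa B\log e+\gamma\le7\kappa B .$$
If the epoch fails without trying $j$, then $F=64B$. By Markov's inequality this has probability at most $7/64<1/8$, which proves the claim.

Let $B_0$ be the first value of $B$ with $j\in\mathcal J_B$. Since $\varphi(1)>1/2$, we have $B_0\le2\varphi(\sigma(j))$. Epoch $2^iB_0$ starts with probability at most $4^{-i}$. Hence
$$\mathbb E[T\mid k]\le76B_0+\sum_{i\ge0}76\cdot2^iB_0\,4^{-i}=228B_0\le456\,\varphi(\sigma(j)).$$
The bounds on $\mathrm{OPT}$ follow by sorting $p$ and using Theorem 3.2 b). ∎

## G Proof of Corollary 6.2

Let $p^\epsilon$ put mass $1-\epsilon$ on scale 1 and spread mass $\epsilon$ evenly over the other $N-1$ scales. Its entropy is at most $1+\epsilon\log N$.

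a) For $\epsilon=1/\log N$, we have $H\le2$ and $\Phi(p^\epsilon)\ge\epsilon N/2$. Apply Theorem 3.2 b).

b) Suppose $\alpha>1/(1-\rho)$. Ranking by $q$ gives $\sigma(j)\le1/q_j$, so $\mathbb E[\log\sigma(J)]\le H+D$. By Markov's inequality,
$$\Pr\big(\sigma(J)>2^{\alpha(H+D)}\big)\le1/\alpha<1-\rho .$$
Theorem 6.1 gives $\Pr(T>C\sigma(J))\le456/C$. A sufficiently large $C=C(\alpha,\rho)$ proves the upper bound.

Now suppose $\alpha<1/(1-\rho)$. Fix $\epsilon$ with $1-\rho<\epsilon<\min\{1,1/\alpha\}$, and take $p=q=p^\epsilon$. Without collision detection, each $A_t$ is independent of $S$. Lemma 3.1 gives
$$\Pr(T\le t)\le1-\epsilon+\frac{8t\epsilon}{N-1}.$$
Success probability $\rho$ thus requires $t=\Omega(N)$, whereas $2^{\alpha H}=O(N^{\alpha\epsilon})=o(N)$. ∎

## H Proof of Theorem 7.2

We establish three facts and then combine them.

### H.1 Smoothed rankings tolerate label errors

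For each $d\in\mathbb Z$, at most $g/(1+|d|)^2$ scales $i$ satisfy $\sigma(i)(1+|d|)^2\le g$. Hence at most $3g$ scales $j$ satisfy $\min_i\sigma(i)(1+|i-j|)^2\le g$. It follows that $\sigma^+(j)\le3\sigma(i)(1+|i-j|)^2$ for all $i$ and $j$. Since $\varphi$ is concave with $\varphi(0)=0$,
$$\varphi(\sigma^+(j))\le3(1+|i-j|)^2\,\varphi(\sigma(i)). \tag{8}$$

### H.2 The successful round is near the true scale

Fix an episode with size $k$ and scale $j$, and condition on the earlier episodes. A round with $\lceil\log(1/x)\rceil=u$ has load $\lambda=kx\in(2^{j-u-1},2^{j-u+1})$. Thus
$$s_k(x)\le\lambda e^{-\lambda/2}\le\min\{\lambda,3/\lambda\}\le6\cdot2^{-|u-j|}.$$
Since $j\le N$, the bound remains true when $u$ is replaced by the nominal scale $\min\{N,u\}$.

Group each round of Algorithm 2 with the inserted trial that may follow it. Condition on the history before such a pair, and let $u$ be the nominal scale of its first round. By (3), the pair ends the episode with probability at least $\nu(j-u)/6$. It ends the episode with $I_m=i$ with probability at most
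$$6\cdot2^{-|i-j|}\big(\mathbf 1\{i=u\}+\nu(i-u)\big)\le24\cdot2^{-|i-j|}\,\nu(i-u)\le24\cdot2^{-|i-j|}(1+|i-j|)^2\,\nu(j-u).$$
Here we used $\nu(0)\ge1/3$ and $1+|j-u|\le(1+|i-j|)(1+|i-u|)$.

The ratio of these two bounds does not depend on $u$. Summing over the pairs gives $\Pr(I_m=i)\le144(1+|i-j|)^22^{-|i-j|}$. Hence, for a universal constant $C_1$,
$$\mathbb E\big[(1+|I_m-j_m|)^2\ \big|\ \text{earlier episodes}\big]\le C_1. \tag{9}$$

### H.3 Move-to-front with a concave cost

For every ranking $\tau$ and every sequence of requests $I_1,\dots,I_M$,
$$\sum_m\varphi(\pi_m(I_m))\le2\sum_m\varphi(\tau(I_m))+N\varphi(N). \tag{10}$$
This is essentially the bound of [17], and we include a proof.

Give position $u$ the price $\varphi(u)-\varphi(u-1)$, which is nonincreasing in $u$. Any $r$ distinct positions then cost at most $\varphi(r)$. A request for $i$ pays for all positions up to its own. Those held by scales $i'$ with $\tau(i')\le\tau(i)$ cost at most $\varphi(\tau(i))$. Charge each remaining position to its occupant.

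Consider a maximal period in which $i'$ is not requested. Each $i$ with $\tau(i)<\tau(i')$ charges $i'$ at most once, because it then stays ahead of $i'$. Each charge moves $i'$ back, so the charged positions are distinct. The period thus costs $i'$ at most $\varphi(\tau(i'))$. Each scale has one initial period and one period after each of its requests, which proves (10).

### H.4 Combining the bounds

The inserted trials at most double the latency of Algorithm 2. By Theorem 6.1,
$$\mathbb E[T_m]\le912\,\mathbb E[\varphi(\pi_m^+(j_m))].$$
By (8), we have $\varphi(\pi_m(I_m))\ge\varphi(\pi_m^+(j_m))/(3(1+|I_m-j_m|)^2)$. The ranking $\pi_m$ is determined by the earlier episodes, so (9) and Jensen's inequality give
$$\mathbb E[\varphi(\pi_m^+(j_m))]\le3C_1\,\mathbb E[\varphi(\pi_m(I_m))].$$

Now fix any ranking $\sigma$ and apply (10) with $\tau=\sigma^+$. By (8) and (9), $\mathbb E[\varphi(\sigma^+(I_m))]\le3C_1\varphi(\sigma(j_m))$. Therefore
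$$\sum_m\mathbb E[T_m]\le2736\,C_1\Big(6C_1\sum_m\varphi(\sigma(j_m))+N\varphi(N)\Big).$$

Finally, apply Theorem 3.2 b) to the empirical distribution of $k_1,\dots,k_M$. For every protocol $\Pi$, it gives
$$\min_\sigma\sum_m\varphi(\sigma(j_m))\le25\sum_m\mathbb E_\Pi[T\mid k_m].$$
Combining the last two displays proves the theorem. ∎
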